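\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib,mdframed}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Mset}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Gen}{\mathcal{A}}
\newcommand{\Perm}{\mathcal{S}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\PN}{\mathbf{G}_{\Nset}}
\newcommand{\PM}{\mathbf{G}_{\Mset}}
\newcommand{\phis}{\boldsymbol{\phi}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}

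\title{Unique Equivariance Through One-Hot Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ravanbakhsh, Schneider and P\'oczos (2017) identifies the
permutation symmetries of a neural layer with the automorphisms of the colored
graph that ties its parameters. We give a proof that consists of one change of
summation index and one evaluation at a one-hot input. It determines the
symmetry group for every parameter vector. It also shows how the hypothesis of
the theorem must be read: weights have to be distinct after parallel edges are
merged, with missing edges counted as zero. On the literal reading the theorem
is false. We also correct the companion theorem on sparse designs and prove it
without the orbit-stabilizer count.
\end{abstract}

Tying the parameters of a neural layer makes it commute with certain
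permutations of its inputs and outputs. \citet[Theorem~2.1]{rsp} state that,
when the parameters are distinct, these permutations are exactly the symmetries
of the tying pattern. The substance of this claim is that the layer has no
accidental symmetry, which suggests a question:
\textbf{can the tying pattern be read directly from the values of the layer?}

The link between tied weights and invariance goes back to \citet{minsky}, and
was developed for feedforward networks by \citet{shawe} and \citet{wood}.
Equivariant layers have since been characterized for sets \citep{zaheer},
exchangeable arrays \citep{hartford} and graphs \citep{maron}. The shortest
route to the theorem that we know from this literature is a \emph{matrix
argument}: cancel the nonlinearity, as in \citet{zaheer}, and solve the
resulting commutation equation entrywise, as in
\citet[Section~2.3]{universal}. More recently, \citet{hume} study the
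symmetries common to all parameter values of an architecture. They treat layers
with one color per edge in their Proposition~24, and they compute these
symmetries for sparse multi-layer networks.

The \emph{simplification} offered here is to work with the values of the
nonlinear layer throughout. Set input $n$ to one and all other inputs to zero.
Output $m$ then displays, through the nonlinearity, the total weight between $n$
and $m$, so a symmetry of the layer has to preserve that weight. One-hot inputs
are a standard device, and they occur in the last step of the original proof.
Our point is that this step can be taken at once, for the given parameters,
after which the rest of that direction is unnecessary.

Section~\ref{sec:action} fixes the notation. Section~\ref{sec:layer} states the
theorem, explains the necessary correction to its printed form, and compares
the proofs. Section~\ref{sec:design}, on which the main theorem does not depend,
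treats the sparse design. The proofs are in the Appendix and use no outside
results.

\section{Permutation Action and Equivariance}\label{sec:action}

Let $\Nset$ and $\Mset$ be disjoint index sets for $N\ge1$ inputs and $M\ge1$
outputs, with symmetric groups $\Perm_\Nset$ and $\Perm_\Mset$. For a pair
$\pi\in\Perm_\Nset\times\Perm_\Mset$, we write $\pi n$ and $\pi m$ for the
images of $n\in\Nset$ and $m\in\Mset$. The pair moves the coordinates of input
and output vectors by $(\pi\xx)_{\pi n}=x_n$ and
$(\pi\mathbf{y})_{\pi m}=y_m$.\footnote{\citet{rsp} move coordinates by the
inverse permutation. Groups are closed under inverses, so no statement is
affected.} The one-hot vector at $n$ is denoted by $\ee_n$.

A pair $\pi$ is a \textbf{symmetry} of $\phis:\R^N\to\R^M$ if
$\phis\circ\pi=\pi\circ\phis$, that is,
\begin{equation}\label{eq:equiv}
  \phi_{\pi m}(\pi\xx)=\phi_m(\xx)\qquad\forall\, m,\ \xx .
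\end{equation}
The symmetries form a group $\Sym(\phis)$.

\begin{definition}
For $\GG\le\Perm_\Nset\times\Perm_\Mset$, the function $\phis$ is
\textbf{$\GG$-equivariant} if $\GG\le\Sym(\phis)$. It is \textbf{uniquely
$\GG$-equivariant} if, in addition, no larger subgroup has this property; in
other words, if $\GG=\Sym(\phis)$.
\end{definition}

\section{Symmetry Group of a Layer}\label{sec:layer}

We use the model of \citet{rsp} in full generality, with parallel edges and
missing edges both allowed.

\begin{definition}
A \textbf{structure} $\Omega=(\Nset,\Mset,\alpha)$ gives each pair $(n,m)$ a
possibly empty \textbf{color set} $\alpha(n,m)\subseteq\{1,\dots,C\}$. Its
automorphism group $\Aut(\Omega)$ consists of the pairs $\pi$ with
$\alpha(\pi n,\pi m)=\alpha(n,m)$ for all $n,m$.
\end{definition}

For parameters $\ww\in\R^C$, put $w(S)=\sum_{c\in S}w_c$, so that
$w(\emptyset)=0$. Given a strictly monotonic $\sigma:\R\to\R$, the layer
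$\phis=\phis(\cdot;\ww,\Omega)$ is
\begin{equation}\label{eq:layer}
  \phi_m(\xx)=\sigma\Big(\sum_{n} w\big(\alpha(n,m)\big)\,x_n\Big).
\end{equation}
We call $\ww$ \textbf{separating} if $w(S)\ne w(T)$ for any two different color
sets $S,T$ that occur in $\Omega$. \citet{rsp} remark that parallel edges can be
merged by treating each occurring color set as one color. Separation is their
hypothesis of distinct weights, applied to these merged colors.

\begin{mdframed}
\begin{theorem}\label{th:main}
For every $\ww\in\R^C$, a pair $\pi$ is a symmetry of $\phis(\cdot;\ww,\Omega)$
if and only if
\begin{equation}\label{eq:weights}
  w\big(\alpha(\pi n,\pi m)\big)=w\big(\alpha(n,m)\big)\qquad\forall\, n,m .
\end{equation}
In particular, the layer is always $\Aut(\Omega)$-equivariant, and it is
uniquely $\Aut(\Omega)$-equivariant whenever $\ww$ is separating.
\end{theorem}
\end{mdframed}

\begin{corollary}\label{cor:main}
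\begin{enumerate}
\item[(a)] If every pair $(n,m)$ has exactly one color, then pairwise distinct
parameters give unique $\Aut(\Omega)$-equivariance. If every pair has at most
one color, then pairwise distinct nonzero parameters do.
\item[(b)] For every $\Omega$, unique $\Aut(\Omega)$-equivariance holds for all
$\ww$ outside a finite union of hyperplanes.
\item[(c)] For every $\Omega$, a pair $\pi$ is a symmetry of
$\phis(\cdot;\ww,\Omega)$ for all $\ww\in\R^C$ if and only if
$\pi\in\Aut(\Omega)$.
\end{enumerate}
\end{corollary}

The first sentence of Theorem~\ref{th:main} is the equivalence announced in the
abstract of \citet{rsp}, and part~(c) is the statement that their appendix
proves. Their Theorem~2.1, as printed, asserts unique equivariance for every
$\Omega$ and every $\ww$ with pairwise distinct entries. Taken literally, before
merging, this is false.

\begin{example}[Colliding Sums]
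Take two inputs and one output. Give the first edge the colors $\{1,2\}$ and the
second the color $\{3\}$, so that $\Aut(\Omega)$ is trivial. The distinct
parameters $\ww=(1,2,3)$ give $\phi(\xx)=\sigma(3x_1+3x_2)$, which is unchanged
when the inputs are swapped.
\end{example}

\begin{example}[Layer for Sets]
Let $N=M\ge2$, and consider
$\sigma(w_1\mathbf{I}\xx+w_2\mathbf{1}\mathbf{1}^{\mathsf T}\xx)$. The color
sets are $\{1,2\}$ on the diagonal and $\{2\}$ elsewhere, so $\Aut(\Omega)$
consists of the pairs that permute inputs and outputs alike. Here $\ww$ is
separating exactly when $w_1\ne0$. Thus the equal parameters $(1,1)$ give unique
equivariance, while the distinct parameters $(0,1)$ make every pair in
$\Perm_\Nset\times\Perm_\Mset$ a symmetry.
\end{example}

Among hypotheses that refer only to the parameters and the occurring color sets,
separation is the weakest possible.

\begin{observation}\label{obs:sharp}
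Fix $\ww$ and a nonempty family $\mathcal F$ of subsets of $\{1,\dots,C\}$. The
layer is uniquely $\Aut(\Omega)$-equivariant for every $\Omega$ whose family of
color sets is $\mathcal F$ if and only if $S\mapsto w(S)$ is injective on
$\mathcal F$.
\end{observation}

\paragraph{Earlier Proofs.}
The original proof reindexes the layer separately in each direction. It then
argues by contradiction, choosing an offending color, a one-hot input and a
one-hot parameter vector. The last choice changes $\ww$, which is why that proof
yields Corollary~\ref{cor:main}(c) and does not give uniqueness for a fixed
layer.

The matrix argument does apply to a fixed layer. It introduces the weight matrix
$\WW$ and the permutation matrices $\PN,\PM$ of $\pi$, and runs as follows:
\begin{align*}
 \PM\,\sigma(\WW\xx)=\sigma(\WW\PN\xx)\ \ \forall\xx
 &\iff \sigma(\PM\WW\xx)=\sigma(\WW\PN\xx)\ \ \forall\xx\\
 &\iff \PM\WW\xx=\WW\PN\xx\ \ \forall\xx\\
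 &\iff \PM\WW\PN^{\mathsf T}=\WW
 \iff \eqref{eq:weights}.
\end{align*}
Our proof passes from \eqref{eq:equiv} to \eqref{eq:weights} with none of these
intermediate statements. It needs no reduction to a linear layer and no algebra
of permutation matrices, and it inverts $\sigma$ only at the finitely many
values $\sigma(w(S))$. The matrix argument is already short and rests on the
same elementary facts, so the saving over it is modest.

\paragraph{Other Nonlinearities.}
If the input $\ee_n$ in the proof is replaced by $t\ee_n$, the same proof covers
every $\sigma$ for which $\sigma(ta)=\sigma(tb)$ for all $t\in\R$ implies $a=b$.
This includes ReLU, GELU and SiLU, which are not injective but satisfy
$\sigma(a)-\sigma(-a)=a$. For ReLU layers and the symmetric group, see
\citet[Proposition~4.1]{sannai}.

\section{Sparse Structure Design}\label{sec:design}

To apply Theorem~\ref{th:main} to a given
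$\GG\le\Perm_\Nset\times\Perm_\Mset$, one needs a structure with
$\Aut(\Omega)=\GG$. We recall the sparse construction of \citet{rsp}. Choose
representatives $n_p$ and $m_q$ of the $\GG$-orbits on $\Nset$ and $\Mset$, and
a nonempty generating set $\Gen=\Gen^{-1}$ of $\GG$. For each $p$, $q$ and
$a\in\Gen$, give the color $(p,q,a)$ to the edges in
\begin{equation}\label{eq:sparse}
  \Delta_{p,q,a}=\{(g a n_p,\ g m_q)\mid g\in\GG\}.
\end{equation}

An action is \textbf{free} if only the identity $e$ fixes a point. A group of
permutations of a set is \textbf{semi-regular} if it acts freely on that set.
\citet[Theorem~3.3]{rsp} assert that $\Aut(\Omega)=\GG$ whenever the projections
$\GG_\Nset\le\Perm_\Nset$ and $\GG_\Mset\le\Perm_\Mset$ of $\GG$ are
semi-regular. This also needs a correction. Theorem~\ref{th:design} and
Proposition~\ref{prop:nonfree} together determine exactly when it holds.

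\begin{mdframed}
\begin{theorem}\label{th:design}
The structure \eqref{eq:sparse} satisfies $\GG\le\Aut(\Omega)$. If $\GG$ acts
freely on $\Nset$ and on $\Mset$, then equality holds if and only if
$\Gen\Gen^{-1}$ generates $\GG$ or $|\GG|=2$.
\end{theorem}
\end{mdframed}

\begin{corollary}\label{cor:design}
If both actions are free, $e\in\Gen$, and the parameters are pairwise distinct
and nonzero, then the layer with structure \eqref{eq:sparse} is uniquely
$\GG$-equivariant.
\end{corollary}

In place of the orbit-stabilizer count of the original proof, we observe that an
automorphism agrees on each edge with an element of $\GG$, and that adjacent
edges give the same element. This adapts the classical argument for Cayley color
graphs \citep[see][]{frucht}. The condition on $\Gen\Gen^{-1}$ is the known
connectivity criterion for bipartite coset graphs \citep{duxu}. The computation
of \citet{hume} also concerns sparse designs for free actions, and we claim no
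priority for the statement of Theorem~\ref{th:design}.

\begin{example}[Convolution Without a Center]
Let $\mathbb Z_4$ act by shifts on four inputs and four outputs, with
$\Gen=\{1,3\}$. The layer is $\phi_m(\xx)=\sigma(w_1x_{m+1}+w_3x_{m-1})$. Adding
$2$ to the indices of the even outputs and the odd inputs, and fixing the other
nodes, is an automorphism that is not a shift. Including $0$ in $\Gen$ removes
it.
\end{example}

\begin{proposition}\label{prop:nonfree}
Suppose that $\GG_\Nset$ and $\GG_\Mset$ are semi-regular, but the action of
$\GG$ on at least one side is not free. Then \eqref{eq:sparse} satisfies
$\Aut(\Omega)=\GG$ in exactly two cases: I) one side has two nodes, and $\GG$ is
generated by their swap; II) $N=M=2$ and $\GG=\Perm_\Nset\times\Perm_\Mset$.
\end{proposition}

\section{Conclusion}

The values of a layer on one-hot inputs determine its merged weights, and with
them its symmetry group. This gives a direct proof of the theorem of
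\citet{rsp}, both for a fixed layer and for the whole parametric family. The
only part of the printed statement that we do not prove is the part that is
false: the cases in which some $\pi\notin\Aut(\Omega)$ satisfies
\eqref{eq:weights}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Index the sum for $\phi_{\pi m}(\pi\xx)$ by $\pi n$. Since
$(\pi\xx)_{\pi n}=x_n$, condition \eqref{eq:equiv} reads
\[
  \sigma\Big(\sum_n w\big(\alpha(\pi n,\pi m)\big)\,x_n\Big)
  =\sigma\Big(\sum_n w\big(\alpha(n,m)\big)\,x_n\Big)\qquad\forall\, m,\ \xx .
\]
This follows from \eqref{eq:weights} term by term, and at $\xx=\ee_n$ it gives
\eqref{eq:weights} back, because $\sigma$ is injective. Every automorphism
satisfies \eqref{eq:weights}, and for separating $\ww$ condition
\eqref{eq:weights} says that $\alpha(\pi n,\pi m)=\alpha(n,m)$ for all $n,m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
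In (a) the parameters are separating. For (b), each of the finitely many
equations $w(S)=w(T)$ with $S\ne T$ defines a hyperplane. For (c), automorphisms
are symmetries for every $\ww$. They are the only symmetries for $w_c=2^c$,
which is separating by the uniqueness of binary expansions.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:sharp}]
Injectivity suffices by Theorem~\ref{th:main}. For the converse, take a single
output and one input for each $S\in\mathcal F$, joined to the output with color
set $S$. Then $\Aut(\Omega)$ is trivial. If $w(S)=w(T)$ with $S\ne T$, swapping
the inputs for $S$ and $T$ is a symmetry of the layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:design}]
Each color class \eqref{eq:sparse} is a $\GG$-orbit, so $\GG\le\Aut(\Omega)$.
Now let both actions be free, and let $\pi\in\Aut(\Omega)$. Since $\pi$ keeps
each edge in its orbit, it agrees on the two ends of that edge with a single
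element of $\GG$. By freeness, edges that share a node give the same element.
Every node lies on an edge, so \emph{on each connected component, $\pi$ agrees
with one element of $\GG$}.

Let $\HH$ be the subgroup generated by $\Gen\Gen^{-1}$. For $a,b\in\Gen$, the
outputs $gm_q$ and $gab^{-1}m_{q'}$ have the common neighbor $gan_1$. Hence, for
each $g$, all the outputs $ghm_q$, with $h\in\HH$ and $q$ arbitrary, lie in one
component. There are three cases.

\textbf{I)} $\HH=\GG$. Then $\Omega$ is connected, so $\pi\in\GG$.

\textbf{II)} $\{e\}=\HH\ne\GG$. Then $\Gen=\{a\}$ with $a=a^{-1}$, so
$\GG=\{e,a\}$. Every component contains $m_1$ or $am_1$. If $\pi$ agreed with
$e$ at one of these nodes and with $a$ at the other, it would send both to the
same node. So again $\pi\in\GG$.

\textbf{III)} $\{e\}\ne\HH\ne\GG$, which forces $|\GG|>2$. Let $V$ be the union
of all the sets $\HH m_q$ and $\HH\Gen n_p$. By freeness and
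$\HH\Gen a^{-1}=\HH$, each end of the edge $(gan_p,gm_q)$ lies in $V$ exactly
when $g\in\HH$. Thus $V$ is $\HH$-invariant and no edge leaves it. Acting by
some $h\in\HH\setminus\{e\}$ on $V$, and by $e$ elsewhere, is therefore an
automorphism. It moves $m_1$ and fixes $gm_1$ for $g\notin\HH$, so by freeness
it is not in $\GG$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
Since $e\in\Gen$, we have $\Gen\subseteq\Gen\Gen^{-1}$, so $\Aut(\Omega)=\GG$.
By freeness, the pair $(gan_p,gm_q)$ determines $q$ and $g$, and then $p$ and
$a$. Hence each pair has at most one color, and Corollary~\ref{cor:main}(a)
applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonfree}]
Suppose that $\Aut(\Omega)=\GG$. Some $k\in\GG\setminus\{e\}$ fixes a node. We
take it to be an input, as the argument is symmetric in the two sides. Since
$\GG_\Nset$ is semi-regular, $k$ fixes every input, and so it moves some output
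$m$. Then $\alpha(n,km)=\alpha(kn,km)=\alpha(n,m)$ for all $n$. Swapping $m$ and
$km$ alone is therefore an automorphism, and so lies in $\GG$. Semi-regularity
of $\GG_\Mset$ forces $M=2$, and hence $\GG=\GG_\Nset\times\Perm_\Mset$. If
$\GG_\Nset$ is trivial, we are in case~I. Otherwise a nonidentity element of
$\GG$ fixes every output, and the same argument gives $N=2$, which is case~II.

Conversely, in case~II the group $\GG$ already contains every pair. In case~I,
each node of the other side is an orbit by itself. An automorphism keeps each
edge in its orbit, so it fixes these nodes and lies in $\GG$.
\end{proof}

\end{document}
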